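# One neuron suffices: tight thresholds for differentially private backward contact tracing on trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized contact tracing can protect its users by making each risk score differentially private in every incoming message. We determine how much this limits inference over many hops, whichever neural network computes the score. We study backward tracing on a tree with $d$ contacts per user, one message per contact, exact tests at the leaves only, and no background infections. Without privacy, infection at the root can be detected from any depth once the reproduction number exceeds 1. With $(\varepsilon,\delta)$-privacy per message, for fixed $\varepsilon$ and $\delta\le 1/d$, we prove that the threshold is $(1+o(1))\ln d/\varepsilon$ as $d\to\infty$. A single noisy neuron attains it. On this task, the DNA algorithm of Romijnders et al., run with the true transmission probability, has threshold at least $\sqrt{d-1}$ for all admissible weights. For $\varepsilon\le1$ and $\delta\le1/d$, we also find the threshold of each level in their privacy hierarchy up to absolute constants.

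## 1 Introduction

Statistical contact tracing passes risk scores between users, so that a test can inform people several contacts away (Baker et al., 2021). The scores also leak health information. Romijnders et al. (2024a) therefore require each score to satisfy differential privacy (DP) with respect to each incoming message.

Their follow-up work, Differentially private Neural Augmentation (DNA; Romijnders et al., 2024b), distinguishes three levels of privacy analysis: per message, per day, and per window of days. At the third level it adds a neural network of low sensitivity to the statistical prediction, which improves the results in simulation. This leaves open how much each level can gain, and how much a better network could add.

We answer these questions for the task of detecting an infected user from tests far down the chain of transmission. Our measure is the smallest reproduction number at which evidence survives arbitrarily many hops. The model is a regular tree with one message per contact, exact tests at the leaves, and no background infections. For $\delta\le1/d$, our contributions are as follows.

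- For $\varepsilon\le1$, we find the threshold of all three levels up to absolute constants (Theorem 1). The lower bounds allow arbitrary messages and arbitrary computation.
- At level 3, we find the sharp threshold as $d\to\infty$ (Theorem 2). For fixed $\varepsilon$ it is asymptotic to $\ln d/\varepsilon$. For $\varepsilon$ of order $\ln d$ it is governed by a capped Derrida–Retaux recursion.
- We show that DNA's low sensitivity forces a threshold of at least $\sqrt{d-1}$ when its transmission parameter is the true one (Theorem 3). One neuron with sum pooling attains all our upper bounds.

| Protocol | Threshold |
|---|---|
| No privacy | $1$ |
| Best at level 1 | $\Theta(\sqrt d)$ |
| Best at level 2 | $\Theta(\sqrt{T\ln C}+\ln C)$ |
| DNA (level 3) | at least $\sqrt{d-1}$ |
| Best at level 3 | $(1+o(1))\ln d/\varepsilon$ |

*Table 1: Thresholds for fixed $\varepsilon\le1$ and $\delta\le1/d$, with $C\ge2$ contacts on each of $T$ days and $d=CT\to\infty$.*

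## 2 Related work

We draw on four areas: private contact tracing, reconstruction on trees, the theory of DP, and recursive distributional equations.

Romijnders et al. (2024a,b) prove privacy guarantees and measure utility by simulation. Hammoud and Yu (2020) give privacy–accuracy bounds for noisy exposure notifications. Kojaku et al. (2021) study the value of backward tracing without privacy. We know of no earlier threshold for iterated tracing under per-message DP.

Our task is a reconstruction problem on a tree (Evans et al., 2000). In our notation the Kesten–Stigum bound is $R=\sqrt d$. Asymmetric channels can beat this bound (Mossel, 2001), but not when the observations are sufficiently noisy (Janson and Mossel, 2004). We borrow the $\chi^2$ contraction of Janson and Mossel for the uninformative part of a message. The closest work is Jain et al. (2019), who show that bounded memory and noisy links shift the threshold of the symmetric channel. For $\delta=0$, our level 1 lower bound is essentially their argument for noisy links, combined with the contraction of local DP (Duchi et al., 2013). That argument does not cover levels 2 and 3, where a mechanism sees many messages at once and can restore a signal.

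From DP we use the Laplace mechanism, group privacy, and the truncation argument behind advanced composition (Dwork and Roth, 2014). Lemma 3 is a standard coupling bound (compare Karwa and Vadhan, 2018; Balle et al., 2018). Thresholding a noisy count is also standard (Korolova et al., 2009). Our contribution is its optimality under iteration.

The recursion in Section 3.4, without its cap, is due to Collet et al. (1984) and Derrida and Retaux (2014). Hu and Shi (2018) treat random offspring. We follow this literature in using generating functions. At integer parameters, the capped recursion is the one for $k$-cores (Pittel et al., 1996).

## 3 Method

This section defines the tracing task and states the thresholds. Appendix A.1 collects the notation.

### 3.1 Statistical model

Users form a complete $d$-ary tree of depth $k$. The $d=CT$ children of a user are their contacts, $C$ on each of $T$ days. User $v$ is either infected ($z_v=1$) or healthy ($z_v=0$). An infected user infects each child independently with probability $p$, and the children of a healthy user are healthy. This is the transmission rule of DNA with two disease states, $p_1=p$, and background rate $p_0=0$. The reproduction number is $R=dp$.

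### 3.2 Messages

Only the leaves are tested. Each leaf sends its parent a function of its state. Every other user applies a mechanism, with independent randomness, to the $d$ incoming messages and sends the result upward. Messages may lie in any measurable space. The mechanisms may depend on the user and on all model parameters.

Let $P_v$ and $Q_v$ be the laws of the message of $v$ given $z_v=1$ and $z_v=0$. The inputs of $v$ have law

$$\bigotimes_{i}\big((1-p)Q_i+pP_i\big)\ \text{ if } z_v=1,\qquad\qquad \bigotimes_i Q_i\ \text{ if } z_v=0. \tag{1}$$

The *advantage* of a protocol is the total variation distance $\mathrm{TV}(P_{\rm root},Q_{\rm root})$. We call $R$ *traceable* if there are protocols for all depths whose advantages are bounded away from zero. The *threshold* is the infimum of the traceable $R$, or $d$ if there is none. Without privacy it equals 1, the survival threshold of the branching process.

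### 3.3 Differential privacy

A mechanism $K$ is $(\varepsilon,\delta)$-DP if

$$K(\mathcal E\mid\mu)\le e^\varepsilon K(\mathcal E\mid\mu')+\delta$$

for all events $\mathcal E$ and all inputs $\mu,\mu'$ that differ in one message. Like DNA, we take $\delta\le1/d$.

In an *$M$-block protocol*, each user splits the incoming messages into $M$ fixed blocks of size $d/M$. Each block passes through its own independent $(\varepsilon,\delta)$-DP mechanism, and the $M$ results are combined arbitrarily. We write $R^*_M$ for the threshold of this class.

**Per message (level 1):** $M=d$.

**Per day (level 2):** $M=T$.

**Per window (level 3):** $M=1$. This class contains every protocol that is DP per message, and hence every private neural augmentation.

Randomizing each input separately preserves these classes. Replacing input $i$ by a fresh sample of $Q_i$, with a suitable probability, simulates a smaller $p$. Traceability is therefore monotone in $R$. Replacing it by a sample of $P_i$ with probability $p_0$ simulates background infections, and test errors can be simulated in the same way. The lower bounds in Theorems 1 and 2 thus also hold with background infections and noisy tests.

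**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1$ and $0\le\delta\le1/d$, let $M$ divide $d$, and put*

$$\ell=\ln\Big(e+\frac{d\varepsilon^2}{M}\Big),\qquad \bar R=\frac{\sqrt{M\ell}+\ell}{\varepsilon}.$$

*Then $c\min(d,\bar R)\le R^*_M\le150\,\bar R$.*

*Proof sketch:* False alarms are harmless when their variance is at most that of the privacy noise, which holds at a rate of $e^{-\ell}$. A sum of $M$ Laplace variables exceeds $O(\bar R)$ with at most that probability. Conversely, when $R\le c\min(d,\bar R)$, either total variation contracts directly, or one private layer makes the evidence so weak that later layers contract it in $\chi^2$. Appendices A.3 and A.4 give the full proof. ∎

### 3.4 The sharp threshold at level 3

For $x>0$, define random variables in $[0,1]$ by $Y^{(0)}=1$ and

$$Y^{(k+1)}=\min\Big(1,\ \Big(\sum_{i=1}^{N}Y_i^{(k)}-x\Big)_+\Big),\qquad N\sim\mathrm{Poisson}(R), \tag{2}$$

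where $N$ and the copies $Y_i^{(k)}$ are independent. The recursion *dies* if $\mathbb EY^{(k)}\to0$ and *survives* otherwise. Survival is monotone in $R$ and in $-x$. Let $\rho(x)$ be the infimum of the $R$ at which it survives.

Lemma 4 shows that $\rho(x)\ge1+x$. For an integer $n$, it identifies $\rho(n)$ with the threshold for the $(n+2)$-core of a random graph. For example, $\rho(1)\approx3.35$ and $\rho(2)\approx5.15$.

**Theorem 2.** *Let $d\to\infty$, with $\varepsilon=\varepsilon(d)$ and $0\le\delta\le1/d$.*

*(a) If $\varepsilon\ge d^{-o(1)}$ and $\varepsilon=o(\ln d)$, then $R_1^*=(1+o(1))\ln d/\varepsilon$.*

*(b) Fix $x>0$. If $x\varepsilon\le(1+o(1))\ln d$, then $\liminf R_1^*\ge\rho(x)$. If $x\varepsilon\ge\ln d+2\ln\ln d$, then $\limsup R_1^*\le\rho(x)$.*

The two ranges in (b) overlap. For instance, even the weak guarantee $\varepsilon=\ln d+2\ln\ln d$ moves the limiting threshold from 1 to $3.35\ldots$.

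*Proof sketch:* Say that a message has strength $y$ if its likelihood ratio is about $d\,e^{\varepsilon y}$. The receiver does not know which contacts were infected, so the factor $d$ is lost. Privacy then limits the contribution of each message to $e^{\varepsilon}$, which caps its strength at 1. The output has likelihood ratio at most about $\exp(\varepsilon\sum y_i)$, and therefore strength $\sum y_i-\ln d/\varepsilon$. This is recursion (2). Appendix A.5 proves the domination for every protocol, and Appendix A.3 proves the matching upper bounds. ∎

## 4 Neural augmentation

DNA keeps the sensitivity of its network small relative to the range of the score. This reduces the noise in one release. Over several hops, it also shrinks the signal.

**Theorem 3.** *Suppose that messages lie in $[0,\gamma]$ and that every internal user sends $f(\mu)+\xi$ clipped to $[0,\gamma]$. Here $f$ is $L$-Lipschitz in each message and $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then the advantage is at most $\gamma(LR)^k/(\sigma\sqrt{2\pi})$.*

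*In particular, DNA with $p_1=p$ has vanishing advantage whenever $R\le\sqrt{d-1}$, for every privacy budget and all weights satisfying its Lipschitz constraint.*

*Proof:* Let $w_j$ be the largest Wasserstein-1 distance between $P_v$ and $Q_v$ at height $j$, so that $w_0\le\gamma$. By (1), the two laws of each input can be coupled at expected distance at most $pw_j$. The two values of $f$ then differ by at most $LRw_j$ in expectation. Common noise and clipping give $w_{j+1}\le LRw_j$. At the root, we use that two Gaussians with means $\Delta$ apart have total variation distance at most $\Delta/(\sigma\sqrt{2\pi})$.

DNA uses $f=F_{\rm FN}+pG_\theta$. In each message, $F_{\rm FN}$ is $p$-Lipschitz for an untested user and $G_\theta$ is $1/d$-Lipschitz (Romijnders et al., 2024b, proof of Theorem 1, and Theorem 2). Thus $LR\le R^2(d+1)/d^2<1$. ∎

Algorithm 1 instead lets a single message move the score across its whole range. It is one clipped linear neuron, whose bias stops false alarms from multiplying.

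> **Algorithm 1: Noisy sum with a bias**
>
> **Require:** messages $\mu_1,\dots,\mu_d$ in $M$ blocks, budget $\varepsilon$, public bias $b$
>
> 1. Clip every $\mu_i$ to $[0,1]$.
> 2. For each block $j$, set $S_j\gets\sum_{i\in\text{block }j}\mu_i+Z_j$, with independent $Z_j\sim\mathrm{Laplace}(1/\varepsilon)$.
> 3. Set $S\gets\sum_jS_j$ and send $\phi\gets\min(1,\max(0,S-b))$.

**Lemma 1.** *Algorithm 1 defines an $M$-block protocol with $\delta=0$.*

*Proof:* Each block sum has sensitivity 1, so step 2 is the Laplace mechanism. Step 3 is post-processing. ∎

At level 3 we use a bias of $(1+o(1))\ln d/\varepsilon$. The algorithm then runs a noisy version of the same recursion (2) that bounds every other protocol.

## 5 Discussion and conclusion

For backward tracing on a tree, at fixed $\varepsilon$ and $\delta\le1/d$, the threshold of DNA can be lowered from at least $\sqrt{d-1}$ to $(1+o(1))\ln d/\varepsilon$. No network that is private per message improves the leading constant. The hierarchy matters as well: when $\varepsilon\le1$ is fixed and $C=T$ grows, the three levels have thresholds of three different orders.

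Our results concern long chains of untested users. They do not bound infection rates in a simulator, where direct contacts of tested users also carry information, and they do not contradict the experiments on DNA. Two extensions remain open: contact graphs with cycles, and protocols that exchange several messages per contact under one total budget.

## A Appendix

### A.1 Notation

- $d$ is the number of contacts, $p$ the transmission probability, $R=dp$, and $M$ the number of blocks.
- $P_v$ and $Q_v$ are the message laws of an infected and a healthy user. The index $i$ runs over the children of $v$. Leaves have height 0.
- Means, variances and $L^2$ norms $\|\cdot\|$ of densities are taken under the corresponding healthy law.
- $\min(A,A')$ is the measure whose density is the minimum of the two densities.

The advantage is always at most $R^k$, so we assume $R\ge1$ in the lower bounds. We often use $e^u-1\le2u$ for $u\in[0,1]$.

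### A.2 Background

**Lemma 2.**

1. *Applying one Markov kernel to both $A$ and $Q$ does not increase $\mathrm{Var}(dA/dQ)$.*
2. *Independent $u_i$ with means in $[0,1]$ satisfy $1+\mathrm{Var}\prod u_i\le\prod(1+\mathrm{Var}\,u_i)$.*
3. *If $P\ge lQ$ with $l\ge0$, $\mathbb El\ge1-r$ and $\mathrm{Var}\,l\le\chi$, then $\mathrm{TV}(P,Q)\le r+\sqrt\chi$.*
4. *If $A(\mathcal E)\le A'(\mathcal E)+\beta$ for all $\mathcal E$, then $A-\min(A,A')$ has mass at most $\beta$.*

*Proof:* For 1, the new density is a conditional expectation of the old one. For 2, expand $\prod((\mathbb Eu_i)^2+\mathrm{Var}\,u_i)-\prod(\mathbb Eu_i)^2$. For 3, use $\mathrm{TV}(P,Q)\le\mathbb E(1-l)_+$. For 4, take the set on which $A$ exceeds $A'$. ∎

**Lemma 3.** *Let $K$ be $(\varepsilon,\delta)$-DP with $J$ inputs, where $\varepsilon\le1$. Apply it to two product laws whose corresponding marginals are within total variation $t$. With $\varepsilon'=2Jt\varepsilon$, the output laws satisfy*

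$$A(\mathcal E)\le e^{\varepsilon'}A'(\mathcal E)+Jt\delta e^{\varepsilon'}$$

*for all $\mathcal E$, and likewise with $A$ and $A'$ exchanged.*

*Proof:* Change one marginal at a time. Let $u$ be the probability of $\mathcal E$ as a function of that input. Privacy gives $\sup u-\inf u\le(e^\varepsilon-1)\inf u+\delta$. The change therefore takes $\mathbb Eu$ to at most $(1+2t\varepsilon)\mathbb Eu+t\delta$. Iterate $J$ times. ∎

**Lemma 4.**

1. *If (2) survives, it has a fixed point $Y^*$ with $\Pr(Y^*=1)>0$.*
2. *If (2) dies at $(R,x)$ with $R\ge1$, it dies at $(R,x')$ for some rational $x'\in(0,x)$.*
3. *We have $\rho(x)\ge1+x$. For integers $n\ge1$, $\rho(n)=\min_{t>0}t/\Pr(\mathrm{Poisson}(t)\ge n+1)$.*

*Proof:* 1. The update is monotone and continuous, so the laws decrease stochastically to a fixed point. If it is nonzero, it has an atom at 1 because $N$ is unbounded.

2. For $\omega\ge1$ and $S,x\ge0$,

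$$\omega^{(S-x)_+}-1\le\omega^{-x}(\omega^S-1). \tag{3}$$

Choose $\omega$ with $\omega^{x/2}\ge4R$ and let $\psi_k=\mathbb E\omega^{Y^{(k)}}-1$. At any parameter $x'\ge x/2$, (3) gives $\psi_{k+1}\le(e^{R\psi_k}-1)/(4R)$. This is at most $\psi_k/2$ once $\psi_k<1/R$. At parameter $x$, the inequality $\psi_k<1/R$ holds for some $k$. By dominated convergence it holds at that $k$ for all $x'$ near $x$.

3. Since $\min(1,(S-x)_+)\le S/(1+x)$, the mean contracts when $R<1+x$. For $x=n$ all values lie in $\{0,1\}$, and the probability of 1 evolves by $r\mapsto\Pr(\mathrm{Poisson}(Rr)\ge n+1)$. The recursion survives exactly when this map does not decrease some $r>0$. Substitute $t=Rr$. ∎

### A.3 Upper bound proofs

Leaves send their state, and all other users run Algorithm 1. Each induction below is on the height, and its hypothesis holds at the leaves.

**Theorem 1.** Let $R\ge150\bar R$. Use the bias $b=dq+4\bar R$, where $q$ is the mean message of a healthy child. This number depends only on the height and the model parameters. We show that

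$$Q_v(\phi>0)\le e^{-\ell},\qquad P_v(\phi=1)\ge3/4,$$

which gives advantage at least $3/4-1/e>1/3$.

By induction, $dq\le de^{-\ell}\le M/\varepsilon^2$. Put $a=\frac\varepsilon2\min(1,\sqrt{\ell/M})$, so that $a\bar R\ge\ell/2$. For a healthy user, $\mathbb Ee^{a(\mu_i-q)}\le e^{a^2q}$. Also $\mathbb Ee^{aZ_j}=(1-a^2/\varepsilon^2)^{-1}\le e^{2a^2/\varepsilon^2}$. Hence

$$Q_v(\phi>0)\le\exp\big(3a^2M/\varepsilon^2-4a\bar R\big)\le e^{3\ell/4-2\ell}\le e^{-\ell}.$$

For an infected user, $S-dq$ has mean at least $R(3/4-1/e)\ge R/3$. Its variance is at most $dq+R+2M/\varepsilon^2\le R+3\bar R^2$. Since $4\bar R+1\le R/6$, Chebyshev's inequality gives

$$P_v(\phi<1)\le36(R+3\bar R^2)/R^2<1/4.$$

**Theorem 2, healthy users.** Take $M=1$ and

$$a=\varepsilon\Big(1-\frac1{\ln d}\Big),\qquad b=\frac{\ln d+\ln\ln d+1}{a}.$$

Then $\mathbb Ee^{aZ_1}\le\ln d$ and $\varepsilon b=\ln d+\ln\ln d+O(1)$. Suppose that healthy children satisfy $\mathbb Ee^{a\mu_i}\le1+1/d$. Their healthy parent has

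$$\mathbb Ee^{a(S-b)}\le e\cdot\ln d\cdot e^{-ab}=1/d.$$

Since $e^{a\phi}\le1+e^{a(S-b)}$, the induction closes. Markov's inequality gives $Q_v(\phi>0)\le1/d$ at every height.

**Theorem 2(a), infected users.** Let $x_d=\ln d/\varepsilon\to\infty$. Fix $\eta\in(0,1)$ and take $R=(1+\eta)x_d$. Suppose that $P_i(\phi=1)\ge1-\eta/4$.

The number of infected children who send 1 has mean at least $(1+\eta/2)x_d$ and variance at most $2x_d$. The noise has variance $o(x_d^2)$, and $b+1=(1+o(1))x_d$. For large $d$, Chebyshev's inequality gives $P_v(\phi=1)\ge1-\eta/4$. So $R$ is traceable.

**Theorem 2(b), infected users.** Fix $R>R'>\rho(x)$. Let $\kappa=R'/R$, and let $Y^*$ be the fixed point at $(R',x)$ from Lemma 4. We show that

$$P_v(\phi\ge y)\ge\kappa\Pr(Y^*\ge y)\quad\text{for all }y\in(0,1].$$

By induction, $\sum\mu_i$ stochastically dominates a sum of $\mathrm{Binomial}(d,R'/d)$ copies of $Y^*$. That count is within $o(1)$ of $\mathrm{Poisson}(R')$ in total variation. Moreover $\varepsilon(x-b)\to\infty$, so $Z_1-b\ge-x$ with probability $1-o(1)$.

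Therefore $P_v(\phi\ge y)\ge\Pr(Y^*\ge y)-o(1)$, uniformly in $y$ and the height. The induction closes once the error is below $(1-\kappa)\Pr(Y^*=1)$. The advantage is then at least $\kappa\Pr(Y^*=1)-1/d$. ∎

### A.4 Lower bound proof for the hierarchy

Let $H=e^\ell$, and let $H_0$ be a sufficiently large absolute constant. We show that the advantage vanishes in two cases:

1. $R\le c_1\min(d,\sqrt M/\varepsilon)$, where $c_1=1/26$;
2. $H\ge H_0$ and $R\le c_2\bar R$, where $c_2=10^{-3}$.

These suffice, because $H<H_0$ implies $\bar R\le2(\ln H_0)\sqrt M/\varepsilon$.

**Case 1.** Suppose that $\mathrm{TV}(P_i,Q_i)\le t\le1$ for all children. By (1), Lemma 3 and $\delta\le1/d$, the infected and healthy output laws $A,A'$ of a block satisfy the DP inequality in both directions, with parameters

$$\varepsilon'=2c_1t/\sqrt M,\qquad\delta'=2c_1t/M.$$

The measures $\min(A,e^{\varepsilon'}A')$ and $\min(A',e^{\varepsilon'}A)$ are within a factor $e^{\varepsilon'}$ of each other, and each has mass at least $1-\delta'$. After normalization they are within total variation $\delta'$ of $A$ and $A'$ respectively. Their log-ratio is then at most $\varepsilon'+2\delta'\le6c_1t/\sqrt M$ in absolute value, so their $\chi^2$ divergence is at most $144c_1^2t^2/M$.

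The products over the $M$ blocks have $\chi^2$ divergence at most $288c_1^2t^2$, and hence total variation distance at most $9c_1t$. It follows that

$$\mathrm{TV}(P_v,Q_v)\le9c_1t+2M\delta'=t/2.$$

**Case 2.** Call a user $(r,\chi)$-*weak* if $(P_v,Q_v)$ satisfies the hypothesis of Lemma 2(3). Leaves are $(1,0)$-weak. Suppose that all children are $(r,\chi)$-weak with $r\le1$, witnessed by densities $l_i$. Define the probability measures

$$V_i=\big(1+p(l_i-\mathbb El_i)\big)Q_i.$$

Each is within total variation $pr$ of $(1-p)Q_i+pP_i$, and its density has variance at most $p^2\chi$.

Fix a block. Let $A$, $V$ and $Q$ be its output laws on the infected inputs, on the $V_i$, and on the $Q_i$. By Lemma 2, the density $g=dV/dQ$ has mean 1 and variance at most $s=e^{R^2\chi/(dM)}-1$. By Lemma 3, $A$ and $V$ satisfy the DP inequality in both directions, with

$$\varepsilon'=2R\varepsilon r/M,\qquad\delta'=pre^{\varepsilon'}/M.$$

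Write $\min(A,e^{\varepsilon'}V)=fV=fgQ$. This measure has mass at least $1-\delta'$. We claim that

$$\ln\big(1+\mathrm{Var}(fg)\big)\le27\big(\min(\varepsilon',\varepsilon'^2)+s+\delta'\big). \tag{4}$$

If $\varepsilon'>1$, this follows from $1+\mathrm{Var}(fg)\le e^{2\varepsilon'}(1+s)+2\delta'$.

If $\varepsilon'\le1$, put $h=(e^{-\varepsilon'}-f)_+$, so that $|f-1|\le2\varepsilon'+h$. The DP inequality on the set $\{h>0\}$ gives $\int h\,dV\le\delta'$. Splitting at $g=2$ gives $\|hg\|^2\le2\delta'+4s$. Therefore

$$\mathrm{Var}(fg)\le\big(\|g-1\|+2\varepsilon'\|g\|+\|hg\|\big)^2\le12\varepsilon'^2+27s+6\delta',$$

which proves (4).

For $H\ge H_0$, the assumption $1\le R\le c_2\bar R$ gives

$$\min\Big(R\varepsilon,\frac{R^2\varepsilon^2}M\Big)\le2c_2\ell,\qquad\varepsilon'\le4c_2\ell,\qquad p\le\frac{R^2}d\le\frac{4c_2^2\ell^2}{H-e}\le H^{-1/2}.$$

For the first inequality, treat $M\le\ell$ and $M>\ell$ separately.

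Take the product of the measures $fgQ$ over the blocks and apply the user's post-processing. By (4) and Lemma 2, as long as $\chi\le H^{1/2}$, the parent is $(r',\chi')$-weak with

$$r'\le H^{-0.4}r,\qquad\ln(1+\chi')\le0.3\,\ell r+54H^{-1/2}\chi. \tag{5}$$

At height 1 this gives $r\le H^{-0.4}$ and $\chi\le H^{0.3}$. From then on, the last expression in (5) is at most 1, so $\chi'\le\ell r+108H^{-1/2}\chi$. Both parameters tend to zero geometrically, and Lemma 2(3) completes the proof. ∎

### A.5 Lower bound proof at level 3

Fix integers $m,n\ge1$ and put

$$B=e^{\varepsilon/m},\qquad\lambda=(d/B^n)^{1/2},\qquad\Lambda=\lambda B^n=d/\lambda.$$

A *profile* of $v$ is a decomposition $P_v=\sum_{y=0}^mP_v^y$ into nonnegative measures such that

- $P_v^y=l_{v,y}Q_v$ for $y<m$, and
- $l_{v,y}\le\Lambda B^y$ for $0<y<m$.

The part $P_v^m$ is unrestricted. The *label* $Y_v$ is a random variable that equals $y$ with probability the mass of $P_v^y$. We set

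$$r_v=\Pr(Y_v>0),\qquad w_v=\mathrm{Var}(l_{v,0})/\Lambda.$$

By Lemma 2(3), $\mathrm{TV}(P_v,Q_v)\le r_v+\sqrt{\Lambda w_v}$. Every leaf has a profile with $Y_v=m$ and $w_v=0$.

**Lemma 5.** *Let $R\ge1$, $\delta\le1/d$ and $\lambda\ge64mR^2$. Suppose that the children of $v$ have profiles with $r_i\le r\le1$ and $w_i\le w\le3$, and put $\zeta=r+w$. Independently for each $i$, let $X_i$ be a copy of $Y_i$ with probability $p$ and zero otherwise. Let $\Sigma=\sum X_i$. If the mechanism of $v$ is $(\varepsilon,\delta)$-DP, then $v$ has a profile with*

$$\Pr(Y_v\ge y)\le\Pr(\Sigma\ge n+y)+6mR\zeta/\lambda\qquad(1\le y\le m), \tag{6}$$

$$w_v\le\zeta/\lambda+2\min(1,Rr)\le3. \tag{7}$$

*Proof:* Given $z_v=1$, generate each message $\mu_i$ together with $X_i$. Assign the part $(1-p)Q_i+pP_i^0$ of its law to $X_i=0$, and the part $pP_i^y$ to $X_i=y\ge1$.

Let $F=\{i:X_i=m\}$. The pairs $(X_i,\mu_i)$ remain independent given $F$. For $i\notin F$, their conditional densities with respect to $Q_i$ are

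$$\alpha_{i,0}=\frac{1-p+p\,l_{i,0}}{\Pr(X_i<m)},\qquad\alpha_{i,y}=\frac{p\,l_{i,y}}{\Pr(X_i<m)}\quad(0<y<m).$$

The denominators are at least $1/2$, because $p\le R/\lambda^2\le1/2$.

**Step 1: a second moment bound.** Let $u_i=\sum_{y<m}B^{-y/2}\alpha_{i,y}$. For $0<y<m$ we have $\|l_{i,y}\|^2\le\Lambda B^y\Pr(Y_i=y)$. Hence both $u_i$ and $\alpha_{i,0}$ have mean at most 1 and variance at most

$$4p^2\big(\sqrt{\Lambda w}+\sqrt{m\Lambda r}\big)^2\le8p^2m\Lambda\zeta\le\frac{\zeta}{8d}.$$

By Lemma 2(2), any product of distinct $u_i$, or of distinct $\alpha_{i,0}$, has variance at most $\zeta/4\le1$. Define

$$U_F=\prod_{i\notin F}u_i\quad(F\ne\emptyset),\qquad\qquad U_\emptyset=\prod_iu_i-\prod_i\alpha_{i,0}.$$

Then $\|U_F\|^2\le2$ for $F\neq\emptyset$. The nonnegative function $U_\emptyset$ has variance at most $\zeta$, and its mean is at most $\Pr(\Sigma>0\mid F=\emptyset)\le\min(1,2Rr)$. Since $\Pr(F\ne\emptyset)\le\mathbb E|F|\le Rr$,

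$$\sum_F\Pr(F)\,\|U_F\|^2\le4Rr+\zeta\le5R\zeta. \tag{8}$$

**Step 2: the messages outside $F$.** Consider the $m$ events

$$\mathcal E_n=\{0<\Sigma\le n\},\qquad\mathcal E_j=\{\Sigma=j\}\quad(n<j<n+m).$$

Let $g_{F,j}$ be the density of the measure $\Pr\big((\mu_i)_{i\notin F}\in\cdot\,,\ \mathcal E_j\mid F\big)$ with respect to $\bigotimes_{i\notin F}Q_i$. It vanishes unless $m|F|\le j$. Expanding the product in $U_F$ shows that

$$g_{F,j}\le B^{(j-m|F|)/2}\,U_F.$$

By Markov's inequality, this measure gives mass at most $\|U_F\|^2/\lambda$ to the region where $g_{F,j}>\lambda B^{j-m|F|}$.

**Step 3: the messages in $F$.** Fix the other messages, and replace those in $F$ by independent samples of their $Q_i$. By group privacy, the original probability of any output event is at most $B^{m|F|}$ times the new one, plus

$$|F|\,B^{m(|F|-1)}\delta\le|F|\,B^n/d=|F|/\lambda^2.$$

Here we used $m|F|\le j<n+m$.

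Integrate this bound against $g_{F,j}$ outside the exceptional region of Step 2. In the main term use $g_{F,j}\le\lambda B^{j-m|F|}$, after which all inputs have their healthy laws. In the additive term use $\mathbb Eg_{F,j}\le1$.

Let $O_j=\Pr(\text{output}\in\cdot\,,\ \mathcal E_j)$. Adding the exceptional mass, averaging over $F$ and using (8), we obtain for every output event $\mathcal A$

$$O_j(\mathcal A)\le\lambda B^jQ_v(\mathcal A)+\frac{5R\zeta}\lambda+\frac{Rr}{\lambda^2}\le\lambda B^jQ_v(\mathcal A)+\frac{6R\zeta}\lambda.$$

**Step 4: the new profile.** Let $O_j'=\min(O_j,\lambda B^jQ_v)$ and $O_0=\Pr(\text{output}\in\cdot\,,\ \Sigma=0)$. Set

$$P_v^0=O_0+O_n',\qquad P_v^y=O'_{n+y}\quad(0<y<m),$$

and put the remainder of $P_v$ in $P_v^m$. This is a profile because $\lambda B^{n+y}=\Lambda B^y$. By Lemma 2(4), each of the $m$ truncations loses mass at most $6R\zeta/\lambda$, which gives (6).

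By Step 1 and Lemma 2(1), the density of $O_0$ has variance at most $\zeta/4$. The density of $O_n'$ is bounded by $\Lambda$ and has mean at most $\min(1,Rr)$. Thus $\mathrm{Var}(l_{v,0})\le\zeta/2+2\Lambda\min(1,Rr)$. Since $\Lambda\ge\lambda$, (7) follows. ∎

Build profiles for all users by Lemma 5. Let $r_k$ and $w_k$ be the largest values at height $k$, and let $\zeta_k=r_k+w_k$. It suffices to show that $\zeta_k\to0$ for each sufficiently large $d$. All error terms below are uniform over protocols.

**Theorem 2(a).** Fix $\eta\in(0,1)$. Take $m=1$, $n=\lfloor(1-\eta)\ln d/\varepsilon\rfloor$ and $R=(1-\eta)n$. Then $n\to\infty$, $\lambda\ge d^{\eta/2}$ and $R\le d^{o(1)}$, so Lemma 5 applies for large $d$. Markov's inequality in (6), together with (7), gives

$$r_{k+1}\le(1-\eta)r_k+6R\zeta_k/\lambda,\qquad w_{k+1}\le2Rr_k+\zeta_k/\lambda.$$

Let $\Psi_k=r_k+\eta w_k/(4R)$. Since $\zeta_k\le4R\Psi_k/\eta$,

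$$\Psi_{k+1}\le\Big(1-\frac\eta2+\frac{28R^2}{\eta\lambda}\Big)\Psi_k.$$

For large $d$ this is a contraction. Hence $R_1^*\ge(1-\eta)n$, and we let $\eta\to0$.

**Theorem 2(b).** Fix $1\le R<\rho(x)$. By Lemma 4(2), recursion (2) dies at $(R,n/m)$ for some fixed integers with $0<n/m<x$. Below, $Y^{(k)}$ refers to these parameters. Since $B^n\le d^{(1+o(1))n/(mx)}$, we have $\lambda\to\infty$, and Lemma 5 applies for large $d$.

Let $\bar Y_k\in\{0,\dots,m\}$ be the variable whose tail probabilities are the largest tail probabilities of the labels at height $k$. For each fixed $k$, induction using (6) and the Poisson approximation gives

$$\Pr(\bar Y_k\ge y)\le\Pr(mY^{(k)}\ge y)+o(1)\qquad(1\le y\le m).$$

By (7), also $w_{k+1}\le2Rr_k+o(1)$. Define

$$\psi_k=\mathbb E(8R)^{\bar Y_k}-1,\qquad\Psi_k=\psi_k+w_k/(8R).$$

Then $r_k\le\psi_k\le(8R)^mr_k$ and $\zeta_k\le8R\Psi_k$. Because the recursion dies, there is a fixed height at which $\Psi_k\le1/R$ for all large $d$.

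Whenever $\Psi_k\le1/R$, inequalities (3), (6) and (7) give

$$\psi_{k+1}\le\frac{(1+p\psi_k)^d-1}{8R}+o(1)\zeta_k\le\frac{\psi_k}4+o(1)\zeta_k,\qquad\frac{w_{k+1}}{8R}\le\frac{\psi_k}4+o(1)\zeta_k.$$

Here $o(1)$ is $O_{m,R}(1/\lambda)$ and does not depend on $k$. Thus $\Psi_{k+1}\le(1/2+o(1))\Psi_k$ at all later heights. The advantage vanishes, so $R_1^*\ge R$ for large $d$. Letting $R\uparrow\rho(x)$ completes the proof. ∎
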